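# How Far Is the Bethe-Hessian from Optimal? Two-Class Efficiency Bounds Uniform in the Degree Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dall'Amico, Couillet and Tremblay proposed to cluster heterogeneous graphs with the Bethe-Hessian $H_r=(r^2-1)I_n+D-rA$ at a specific value $r=\zeta$. This article bounds what any other method can gain over this choice. The setting is the degree-corrected block model with two symmetric assortative classes and weights bounded away from zero and infinity, anywhere above the detectability threshold.

At bounded degree, we study the component of the labels in the near-kernel of $H_\zeta$, which can be approximated in polynomial time. Its squared correlation with the labels is at least $\eta_0$ times that of any estimator, for a universal $\eta_0>2/3$ (numerically $0.772$). When the mean degree satisfies $\log^4n\ll c\le n^{o(1)}$, at fixed signal-to-noise ratio, the second eigenvector itself achieves a fraction $\eta_*$ (numerically $0.800$) of the optimal squared correlation and $\sqrt{\eta_*}$ of the optimal overlap. An example with two weights shows that these last two constants are exact. The main tool is a comparison, valid on every finite tree, between belief propagation and its Gaussian approximation.

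## 1 Introduction

Spectral methods for community detection are simpler than belief propagation (BP), and one expects to pay for this in accuracy. On graphs with heterogeneous degrees the price could be high, since an eigenvector may reflect the degrees more than the classes.

The Bethe-Hessian was introduced in [2]. For the degree-corrected stochastic block model (DC-SBM), Dall'Amico, Couillet and Tremblay [1] argued heuristically that the value $r=\zeta$ makes it insensitive to heterogeneity, and predicted its overlap. The detectability threshold of this model is known [3, 4]. For block models with a common expected degree, later work locates a non-backtracking eigenvalue near $\zeta$ at large degree [5], and proves that the Bethe-Hessian counts and weakly recovers the detectable communities at bounded degree [6, 7]. These results do not compare its accuracy with the best possible one.

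The closest comparison comes from broadcasting on trees. Evans, Kenyon, Peres and Schulman [8] express the accuracy of a linear estimator of the root through an effective conductance. Information percolation [9] and a theorem of Lyons [10] together imply that this estimator retains at least one half of the optimal squared correlation. To our knowledge, $1/2$ is the best universal constant available. Pemantle and Peres [11] give comparisons with constants that depend on the couplings. Gu, Roozbehani and Polyanskiy [12] obtain finer bounds on regular trees by comparison with erasure and symmetric channels.

We show that the loss of $H_\zeta$ is bounded independently of the heterogeneity, and we determine its worst case at large degree. For two symmetric classes with bounded weights, the results are the following.

a) On every finite tree the constant $1/2$ can be replaced by $\eta_0>2/3$. The same constant holds for the near-kernel of $H_\zeta$ at every fixed mean degree above the threshold.

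b) At large degree, the worst-case efficiency over all weight distributions is exactly $\eta_*$ for the squared correlation and $\sqrt{\eta_*}$ for the overlap. Numerically, no method improves the overlap by more than about 12%, and a polynomial-time method approaches this gain on suitable models.

c) The overlap formula of [1] is exact at large degree only for constant weights. It can exceed the Bayes-optimal overlap by an arbitrary factor.

Several ingredients are borrowed. The use of the less-noisy order on trees is from [12], and its $\chi^2$ description is from [13]. The Gaussian approximation of BP is a standard heuristic in coding theory [14]; what we add is that its version with matched mean-square error is a rigorous upper bound. The fixed-point equations (2) below have known counterparts in dense inhomogeneous spiked models [15]. The passage from graphs to trees follows [16, 17].

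Section 2 states the results. Section 3 proves the comparison on trees, Section 4 constructs the worst case, and Section 5 evaluates the constants. The remaining proofs are in the supplementary material.

## 2 Model and Main Results

### 2.1 Model setting

The labels $\sigma_i\in\{\pm1\}$ are i.i.d. and uniform. The weights $\theta_i$ are i.i.d. and independent of the labels. Their law is fixed and supported in some $[\theta_-,\theta_+]\subset(0,\infty)$, with $\mathbb E\theta=1$ and $\mathbb E\theta^2=\Phi$. Given labels and weights, edges are independent. They have probability $\theta_i\theta_jc_{\rm in}/n$ within a class and $\theta_i\theta_jc_{\rm out}/n$ across classes, where $c_{\rm in}>c_{\rm out}>0$. We write $A$ and $D$ for the adjacency and degree matrices, and set
$$c=\frac{c_{\rm in}+c_{\rm out}}2,\qquad \zeta=\frac{c_{\rm in}+c_{\rm out}}{c_{\rm in}-c_{\rm out}},\qquad \lambda=\frac1\zeta,\qquad a=c\lambda^2 .$$
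We always assume the detectability condition $a\Phi>1$. Two regimes are considered as $n\to\infty$:

- **(S)** $c$ and $\zeta$ are fixed.
- **(G)** $a$ is fixed, $c/\log^4n\to\infty$ and $c\le n^{o(1)}$.

An *estimator* is a possibly randomized function of the graph with values in $\mathbb R^n$. It may use $c$, $\zeta$ and the law of $\theta$. The accuracy of a vector $x$ is measured by
$$\mathrm{Cor}(x)=\frac{\langle x,\sigma\rangle^2}{n\|x\|^2},\qquad \mathrm{Ov}(x)=\frac{|\langle \operatorname{sign}x,\sigma\rangle|}{n}.$$
Limits of random quantities are in probability, and w.h.p. means with probability tending to one.

The constants come from a scalar problem. Let $Z$ be standard normal. When a uniform sign $\sigma$ is observed through $\sqrt s\,\sigma+Z$, the best linear estimator and the posterior mean have squared correlations
$$\varphi(s)=\frac s{1+s},\qquad \psi(s)=\mathbb E\tanh^2(s+\sqrt sZ).$$
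Put $R(s)=s/\psi(s)$, with $R(0)=1$, and define
$$\eta_0=\inf_{s>0}R'(s),\qquad \eta_*=\inf_{s>0}\frac{R(s)-1}{s}=\inf_{s>0}\Big(\frac1{\psi(s)}-\frac1s\Big).\tag{1}$$

**Lemma 1.** *The function $R$ is continuously differentiable on $[0,\infty)$, with $R'(0)=1$ and $R(s)<1+s$ for $s>0$. Both infima in (1) are attained, and $2/3<\eta_0\le\eta_*<1$.*

The proof is in Section A.

### 2.2 Informative direction of $H_\zeta$

On a tree, $(H_\zeta\sigma)_i$ is uncorrelated with every label other than $\sigma_i$. Hence $H_\zeta$ annihilates the best linear prediction of the labels from very distant labels. This is the link between $H_\zeta$ and linear estimation.

In regime (G) the prediction is carried by the unit eigenvector $x^{(2)}_\zeta$ of the second smallest eigenvalue, which is the vector used in [1]. In regime (S) there is no spectral gap at zero, because large isolated stars give arbitrarily small eigenvalues. We then work with the *zero mode*
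$$z_\varepsilon=P_\varepsilon\sigma,$$
where $P_\varepsilon$ is the spectral projector of $H_\zeta$ on $[-\varepsilon,\varepsilon]$. Among all vectors of this near-kernel, $z_\varepsilon$ is the most correlated with the labels. Its definition involves $\sigma$, but it can be recovered from the graph alone.

### 2.3 Performance Analysis

**Theorem 1 (Every fixed degree).** *In regime (S) there are numbers $m,I>0$, depending on the model, with the following properties.*

1. *Every estimator satisfies $\mathrm{Cor}\le I+o(1)$.*
2. *$\mathrm{Cor}(z_\varepsilon)\to m$ as $n\to\infty$ and then $\varepsilon\to0$. For each $\gamma>0$ there is a polynomial-time estimator $\hat x$ such that, for all small $\varepsilon$, w.h.p. $\min_\pm\|\hat x\pm z_\varepsilon\|\le\gamma\sqrt n$.*
3. *For an absolute constant $K$,*
$$\frac mI\ \ge\ \max\Big\{\eta_0,\ \eta_*-\frac K{\zeta^2-1}\Big\}.$$

At large degree the accuracies are explicit. Let $q$ and $p$ be the positive solutions of
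$$q=\mathbb E[\theta\varphi(a\theta q)],\qquad p=\mathbb E[\theta\psi(a\theta p)].\tag2$$
These equations are equivalent to
$$a\,\mathbb E\frac{\theta^2}{1+a\theta q}=1,\qquad a\,\mathbb E\frac{\theta^2}{R(a\theta p)}=1.\tag3$$
The left sides of (3) decrease strictly from $a\Phi$ to $0$. So $q$ and $p$ exist, are unique, and are continuous in $a$. The maps in (2) are increasing, and their iterates converge to $q$ and $p$ from any positive start. Set
$$m_\infty=\mathbb E\varphi(a\theta q),\qquad I_\infty=\mathbb E\psi(a\theta p),\qquad \Omega(t)=\mathbb E\operatorname{erf}\sqrt{a\theta t/2}.$$

**Theorem 2 (Large degree).** *In regime (G) the following hold.*

1. *For a suitable sign of $x=x^{(2)}_\zeta$, the empirical law of $(\theta_i,\sigma_i,\sqrt{nm_\infty}\,x_i)$ converges to the law of*
$$\Big(\theta,\ \sigma,\ \frac{a\theta q\,\sigma+\sqrt{a\theta q}\,Z}{1+a\theta q}\Big).\tag4$$
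*Moreover $\mathrm{Cor}(x)\to m_\infty$ and $\mathrm{Ov}(x)\to\Omega(q)$.*
2. *Every estimator satisfies $\mathrm{Cor}\le I_\infty+o(1)$ and $\mathrm{Ov}\le\Omega(p)+o(1)$. A polynomial-time estimator reaches both values within any fixed tolerance.*
3. *$m_\infty\ge\eta_*I_\infty$ and $\Omega(q)\ge\sqrt{\eta_*}\,\Omega(p)$.*

*The statements on $\mathrm{Cor}$ and $\mathrm{Ov}$ also hold in regime (S), with $z_\varepsilon$ in place of $x$, when $n\to\infty$, then $\varepsilon\to0$, then $c\to\infty$ at fixed $a$.*

**Theorem 3 (The constants are exact).** *There are a value of $a$ and two-valued weight laws, indexed by $N$, such that as $N\to\infty$,*
$$\frac{m_\infty}{I_\infty}\to\eta_*,\qquad \frac{\Omega(q)}{\Omega(p)}\to\sqrt{\eta_*},\qquad \Omega(p)\to0,$$
*while $a\Phi$ tends to a limit larger than one.*

In particular, the best constant valid for the zero mode in all models of regime (S) lies in $[\eta_0,\eta_*]$.

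**Remark 1 (The predicted overlap).** At large degree, Equation (10) of [1] becomes $\Omega(1-1/(a\Phi))$. Jensen's inequality in (2) gives $q\le\varphi(a\Phi q)$, that is, $q\le1-1/(a\Phi)$. Equality holds only for constant $\theta$, so the prediction is too high for every other law. In the example of Theorem 3 it tends to a positive constant, while the optimal overlap tends to zero.

**Remark 2 (In what sense $H_\zeta$ is insensitive to degrees).** By (4), the mean entry $\varphi(a\theta q)\sigma$ does depend on the weight. It is the guarantee relative to the optimum that does not, and this property is not shared by all linear statistics. The plain sum of the labels at a given distance, which underlies the non-backtracking method, has conditional mean proportional to $\theta\sigma$. Its squared correlation is therefore at most $1/\Phi$, whereas $m_\infty\to1$ as $a\to\infty$.

## 3 Comparing with a Gaussian channel

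Consider any finite rooted tree with a uniform root label. Independently for each non-root node $j$, its label equals its parent's with probability $(1+\lambda_j)/2$, where $0<\lambda_j<1$. The labels of some set of leaves are observed.

Given the observations below $v$, let $X_v$ be the posterior mean of $\sigma_v$ and $Y_v$ its best linear estimator. Their squared correlations with $\sigma_v$ are $I_v=\mathbb EX_v^2$ and $m_v=\mathbb EY_v^2$. With sums over the children $j$ of $v$,
$$m_v=\varphi(C_v),\qquad C_v=\sum_j\frac{\lambda_j^2m_j}{1-\lambda_j^2m_j},\qquad Y_v=(1-m_v)\sum_j\frac{\lambda_jY_j}{1-\lambda_j^2m_j}.\tag5$$
Indeed, a linear form in the observations below $j$ that is orthogonal to $Y_j$ has conditional mean zero given $\sigma_j$. It is then orthogonal to $\sigma_v$ and to the other subtrees, so $Y_v$ is a combination of the $Y_j$. Given $\sigma_v$, these are independent, with means $\lambda_jm_j\sigma_v$ and variances $m_j(1-\lambda_j^2m_j)$. This yields (5). The number $C_v$ is the effective conductance of [8].

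The *Gaussian approximation* sets $s_v=\infty$ at observed leaves, with $\psi(\infty)=1$, and $s_v=0$ at other leaves. Elsewhere it sets
$$s_v=\sum_jt_j,\qquad\text{where }\ \psi(t_j)=\lambda_j^2\psi(s_j).$$

**Theorem 4 (Every tree).** *For every node $v$,*
$$m_v\le I_v\le\psi(s_v)\le m_v/\eta_0 .$$
*If all $\lambda_j\le1/\zeta$, then also $m_v\ge\big(\eta_*-K/(\zeta^2-1)\big)\psi(s_v)$, with $K$ absolute.*

### 3.1 An order on channels

A channel $W$ is an observation of a uniform sign whose posterior mean $X$ has a symmetric law. Put
$$\mathcal D_W(y)=\mathbb E\frac{X^2}{1-y^2X^2},\qquad |y|<1,$$
and write $W\preceq W'$ if $\mathcal D_W\le\mathcal D_{W'}$ everywhere. This is the less-noisy order [13]. We need two of its properties.

*Edges preserve the order.* Let $\lambda W$ be the channel $W$ preceded by an edge of correlation $\lambda$. Its posterior mean is $\lambda X$, so $\mathcal D_{\lambda W}(y)=\lambda^2\mathcal D_W(\lambda y)$.

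*Products preserve the order.* Let $U\otimes W$ denote two conditionally independent observations. If the prior mean of the sign is $y$, the expected posterior variance after observing $W$ is
$$V_W(y)=(1-y^2)\,\mathbb E\frac{1-X^2}{1+yX}=(1-y^2)-(1-y^2)^2\mathcal D_W(y).$$
Thus $W\preceq W'$ means $V_W\ge V_{W'}$. Also $V_{U\otimes W}(y)=\mathbb E\,V_W(y')$, where $y'$ is the posterior mean after observing $U$. Hence $W\preceq W'$ implies $U\otimes W\preceq U\otimes W'$.

Let $\mathsf G_s$ be the channel $\sqrt s\,\sigma+Z$, with $\mathsf G_\infty$ noiseless. Then $\mathsf G_s\otimes\mathsf G_t$ is equivalent to $\mathsf G_{s+t}$. The next lemma is the key step.

**Lemma 2.** *If $0<\lambda<1$ and $\psi(t)=\lambda^2\psi(s)$, then $\lambda\mathsf G_s\preceq\mathsf G_t$.*

*Proof.* The function $f(u)=u/(1-y^2u)$ is convex on $[0,1]$. So the case $s=\infty$ is Jensen's inequality. The case $s=0$ is trivial. Assume $0<t<s<\infty$.

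Let $Q_s$ be the quantile function of $h_s=|s+\sqrt sZ|$. The density of $h_s$ is proportional to $e^{-h^2/2s}\cosh h$ on $(0,\infty)$. Its ratio to the density of $h_t$ is strictly increasing, so $Q_s>Q_t$.

We claim that $Q_s/Q_t$ is decreasing. Fix $\rho_0\in(0,1)$ and let $b=Q_s(\rho_0)/Q_t(\rho_0)>1$. As a function of $u=h^2$, the logarithm of the ratio of the densities of $h_s$ and $bh_t$ is an affine function plus
$$\log\frac{\cosh\sqrt u}{\cosh(\sqrt u/b)}=\sum_{k\ge1}\log\frac{1+u/\omega_k}{1+u/(b^2\omega_k)},\qquad \omega_k=\pi^2(k-\tfrac12)^2 .$$
Each term has second derivative $(b^2\omega_k+u)^{-2}-(\omega_k+u)^{-2}<0$. So the first density exceeds the second exactly on an interval.

The difference of the two distribution functions therefore decreases, increases and decreases again, where the first or last phase may be absent. It vanishes at $0$ and at $\infty$, so it is positive after its zero at $Q_s(\rho_0)$. This gives $Q_s(\rho)<bQ_t(\rho)$ for $\rho>\rho_0$, which is the claim.

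The function $2h/\sinh2h$ is decreasing. Using $Q_s>Q_t$ and the claim,
$$(\log\tanh Q_s)'=\frac{2Q_s}{\sinh2Q_s}(\log Q_s)'\le\frac{2Q_t}{\sinh2Q_t}(\log Q_t)'=(\log\tanh Q_t)'.$$
Let $S=\lambda^2\tanh^2Q_s$ and $T=\tanh^2Q_t$. These are the quantile functions of $X^2$ for the two channels. We have shown that $S/T$ is nonincreasing, and $\int_0^1S=\int_0^1T$ by hypothesis. So $S-T$ is nonnegative before some $\rho_1$ and nonpositive after it. Since $f'(S)$ is nondecreasing,
$$\int_0^1\big(f(S)-f(T)\big)\le\int_0^1f'(S)(S-T)\le f'(S(\rho_1))\int_0^1(S-T)=0.\qquad\square$$

### 3.2 Proof of Theorem 4

The inequality $m_v\le I_v$ is the optimality of the posterior mean. Let $W_v$ be the channel from $\sigma_v$ to the observations below $v$. By induction from the leaves and Lemma 2,
$$W_v=\bigotimes_j\lambda_jW_j\preceq\bigotimes_j\lambda_j\mathsf G_{s_j}\preceq\bigotimes_j\mathsf G_{t_j}=\mathsf G_{s_v}.$$
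Taking $y=0$ gives $I_v\le\psi(s_v)$.

Now let $\eta\in(0,1)$ be such that, for every node $v$ and child $j$,
$$R(t_j)-\eta t_j\le R(s_v)-\eta s_v.\tag6$$
We prove $m_v\ge\eta\psi(s_v)$ by induction. It holds at the leaves. At other nodes the induction hypothesis gives $\lambda_j^2m_j\ge\eta\psi(t_j)$, so
$$C_v\ge\sum_j\frac{\eta\psi(t_j)}{1-\eta\psi(t_j)}=\sum_j\frac{\eta t_j}{R(t_j)-\eta t_j}\ge\frac{\eta s_v}{R(s_v)-\eta s_v}.$$
Applying $\varphi$ gives $m_v\ge\eta s_v/R(s_v)=\eta\psi(s_v)$.

For $\eta=\eta_0$, condition (6) holds because $R(s)-\eta_0s$ is nondecreasing and $t_j\le s_v$.

For the last claim, choose $s_0>0$ with $R'\ge\eta_*$ on $[0,s_0]$, and put $K=1/s_0$. Let $\bar t=1/(\zeta^2-1)$ and $\eta=\eta_*-K\bar t$, which we may assume positive. From $\varphi(t_j)\le\psi(t_j)\le\zeta^{-2}$ we get $t_j\le\bar t$. If $s_v\le s_0$, then (6) holds by monotonicity. Otherwise
$$R(s_v)-\eta s_v\ge1+(\eta_*-\eta)s_0=1+\bar t\ge R(t_j),$$
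and (6) holds again. $\square$

## 4 The worst degree distribution

**Proof of Theorem 2(3).** By (1), $\eta_*\psi(s)\le\varphi(\eta_*s)$ for all $s$. Therefore $\eta_*p\le\mathbb E[\theta\varphi(a\theta\eta_*p)]$, which forces $\eta_*p\le q$. It follows that
$$m_\infty\ge\mathbb E\varphi(a\theta\eta_*p)\ge\eta_*I_\infty .$$
Concavity of $\operatorname{erf}$ on $[0,\infty)$ gives $\Omega(q)\ge\Omega(\eta_*p)\ge\sqrt{\eta_*}\,\Omega(p)$. $\square$

The scalar inequality just used is tight in two places: as $s\to0$, and at a point $s_*$ where $R(s_*)=1+\eta_*s_*$. The example puts the ordinary nodes at the first and a few hubs at the second.

**Proof of Theorem 3.** Take
$$a=\frac{R(s_*)}{1+R(s_*)}\in(\tfrac12,1),\qquad \theta=\begin{cases}N&\text{with probability }N^{-2},\\ N/(N+1)&\text{otherwise.}\end{cases}$$
Then $\mathbb E\theta=1$ and $\Phi=1+\frac{N-1}{N+1}$, so $a\Phi\to2a>1$. With $s=aNp$ and $t=aNq$, equations (3) read
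$$\frac{a(\Phi-1)}{R(s/(N+1))}+\frac a{R(s)}=1,\qquad \frac{a(\Phi-1)}{1+t/(N+1)}+\frac a{1+t}=1.$$
The left sides are decreasing. They converge pointwise to the strictly decreasing functions $a+a/R(s)$ and $a+a/(1+t)$. By the choice of $a$, it follows that $s\to s_*$ and $t\to R(s_*)-1=\eta_*s_*$.

The hubs contribute at most $N^{-2}$ to each accuracy. Expanding $\psi$, $\varphi$ and $\operatorname{erf}$ at zero for the other nodes,
$$I_\infty\sim\frac{s_*}N,\qquad m_\infty\sim\frac{\eta_*s_*}N,\qquad \Omega(p)\sim\sqrt{\frac{2s_*}{\pi N}},\qquad \Omega(q)\sim\sqrt{\frac{2\eta_*s_*}{\pi N}}.\qquad\square$$

In this example the prediction of [1] tends to $\operatorname{erf}\sqrt{(2a-1)/4}>0$, as announced in Remark 1.

## 5 Numerical values

One-dimensional quadrature gives the values below. They are not certified, and no proof uses them.

| $s$ | 0.8 | 1 | 1.25 | 2 |
|---|---|---|---|---|
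| $\psi(s)$ | 0.4812 | 0.5504 | 0.6218 | 0.7690 |
| $R'(s)$ | 0.774 | 0.772 | 0.775 | 0.802 |
| $(R(s)-1)/s$ | 0.828 | 0.817 | 0.808 | 0.800 |

The minima lie near $s=1$ and $s=2$ respectively. This gives $\eta_0\approx0.772$, $\eta_*\approx0.800$ and $\sqrt{\eta_*}\approx0.895$. In the example of Section 4, $a\approx0.72$ and the overlap predicted in [1] is about $0.36$.

## 6 Concluding Remarks

For two symmetric classes, no distribution of bounded weights pushes the efficiency of the zero mode of $H_\zeta$ below $\eta_0$. At large degree the exact worst case is $\eta_*$.

Three questions remain open at bounded degree. First, we do not know whether $\eta_0$ can be replaced by $\eta_*$ for every $\zeta$. Second, Theorem 1 bounds the squared correlation and not the overlap. Third, we do not prove in regime (S) that the single eigenvector $x^{(2)}_\zeta$ is aligned with the zero mode, as the analysis of [1] suggests. Such an alignment would transfer Theorem 1 to that eigenvector.

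## References

[1] L. Dall'Amico, R. Couillet, N. Tremblay. Revisiting the Bethe-Hessian: improved community detection in sparse heterogeneous graphs. NeurIPS, 2019.

[2] A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. NeurIPS, 2014.

[3] L. Gulikers, M. Lelarge, L. Massoulié. Non-backtracking spectrum of degree-corrected stochastic block models. arXiv:1609.02487.

[4] L. Gulikers, M. Lelarge, L. Massoulié. An impossibility result for reconstruction in the degree-corrected stochastic block model. Ann. Appl. Probab., 2018.

[5] S. Coste, Y. Zhu. Eigenvalues of the non-backtracking operator detached from the bulk. Random Matrices Theory Appl., 2021.

[6] L. Stephan, Y. Zhu. Community detection with the Bethe-Hessian. COLT, 2025.

[7] D. Dong, T. McKenzie. The Bethe-Hessian down to the percolation threshold, arXiv:2608.16672; Bethe Hessian recovery through the Kesten-Stigum regime, arXiv:2610.41802.

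[8] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. Ann. Appl. Probab., 2000.

[9] E. Abbe, E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs, arXiv:1806.03227. Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs, Math. Stat. Learn.

[10] R. Lyons. Random walks, capacity and percolation on trees. Ann. Probab., 1992.

[11] R. Pemantle, Y. Peres. The critical Ising model on trees, concave recursions and nonlinear capacity. Ann. Probab., 2010.

[12] Y. Gu, H. Roozbehani, Y. Polyanskiy. Broadcasting on trees near criticality. arXiv:2005.07801.

[13] A. Makur, Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. IEEE Trans. Inf. Theory, 2018.

[14] S.-Y. Chung, T. Richardson, R. Urbanke. Analysis of sum-product decoding of low-density parity-check codes using a Gaussian approximation, IEEE Trans. Inf. Theory, 2001. K. Bhattad, K. Narayanan. An MSE-based transfer chart for analyzing iterative decoding schemes using a Gaussian approximation, ibid., 2007.

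[15] A. Guionnet, J. Ko, F. Krzakala, L. Zdeborová. Low-rank matrix estimation with inhomogeneous noise, arXiv:2208.05918. A. Pak, J. Ko, F. Krzakala. Optimal algorithms for the inhomogeneous spiked Wigner model, NeurIPS, 2023. P. Mergny, J. Ko, F. Krzakala. Spectral phase transition and optimal PCA in block-structured spiked models, ICML, 2024.

[16] E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. COLT, 2014.

[17] E. Mossel, J. Xu. Density evolution in the degree-correlated stochastic block model. arXiv:1509.03281.

[18] D. Guo, Y. Wu, S. Shamai, S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. IEEE Trans. Inf. Theory, 2011.

[19] T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. arXiv:2201.05142.

[20] F. Lehner. Computing norms of free operators with matrix coefficients. Amer. J. Math., 1999.

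## Supplementary material

### A Proof of Lemma 1

The posterior mean $X_s$ of the channel $\mathsf G_s$ can be realized as a martingale with $dX=(1-X^2)\,dB$. Itô's formula shows that $\psi$ is smooth on $[0,\infty)$, with (see also [18])
$$\psi'=\mathbb E(1-X^2)^2,\qquad \psi''=\mathbb E\big[(1-X^2)^2(6X^2-2)\big].$$
Thus $\psi(s)=s-s^2+O(s^3)$ and $R'(0)=1$. Since $\psi'\le1-\psi\le e^{-s/2}$, also $R'(s)\to1$ as $s\to\infty$. The posterior mean is not linear, so $\psi>\varphi$, that is, $R(s)<1+s$.

Both functions minimized in (1) therefore tend to $1$ at both ends and take values below $1$, so they attain their infima. Integrating $R'\ge\eta_0$ gives $R(s)\ge1+\eta_0s$, whence $\eta_0\le\eta_*$.

Let $s$ minimize $R'$, so that $R''(s)=0$. Differentiating $R\psi=s$ twice gives
$$\eta_0=-\frac{R\psi''}{2\psi'}=R(s)(1-3\mu).$$
Here $\mu=\bar{\mathbb E}X^2$, where $X=\tanh h$ and $h$ has density proportional to $e^{-h^2/2s}\cosh^{-3}h$ under $\bar{\mathbb E}$.

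Integration by parts gives $\bar{\mathbb E}[f'-3Xf-hf/s]=0$. Take $f(h)=X-bX^3$ with $b=1/(3+18s)$, so that $\frac13-b=6bs$. Then
$$f'-3Xf=1-(4+3b)X^2+6bX^4 .$$
The power series of $\operatorname{artanh}$ gives $hX\ge X^2/(1-X^2/3)$. Hence $hf\ge X^2+(\frac13-b)X^4=X^2+6bsX^4$. Combining these relations,
$$\frac1\mu\ge4+\frac1s+\frac1{1+6s}>\frac{3(3+2s)}{1+2s}.$$
After clearing denominators, the last inequality is $1+2s(2s-1)(3s-2)>0$. It holds because $(2s-1)(3s-2)$ is at least $-1/24$ and is negative only for $s<2/3$.

Therefore $1-3\mu>2/(3+2s)$, and so $\eta_0>2(1+\eta_0s)/(3+2s)$. This is $\eta_0>2/3$. $\square$

### B Upper bound for all estimators

**The limiting tree.** Let $\mathcal T$ be the following random tree. The root $o$ has a weight distributed as $\theta$. A node of weight $\theta$ has $\mathrm{Poisson}(c\theta)$ children, with independent size-biased weights. Labels are broadcast with correlation $\lambda$, independently of the weights. We write $\tilde{\mathbb E}$ when the root weight is also size-biased.

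We use the standard local coupling (see [3, Section 6] and [17]). For $c\le n^{o(1)}$, the balls of fixed radius around two given nodes agree with independent copies of the ball in $\mathcal T$, up to a polynomially small probability. Their sizes have all moments $n^{o(1)}$. By Chebyshev's inequality,
$$\frac1n\sum_iF_i-\mathbb EF_o\to0\tag7$$
for every function $F$ of such a ball that is bounded by a fixed polynomial in its size.

Let $X^L$ and $Y^L$ be the posterior mean and best linear estimator of $\sigma_o$, given $\mathcal T$ and the labels at depth $L$. On the graph, $X^L_i$ and $Y^L_i$ are the same functions of the ball around $i$, set to zero if it is not a tree. Define the decreasing limits
$$I=\lim_L\mathbb E(X^L)^2,\qquad m=\lim_L\mathbb E(Y^L)^2 .$$
Averaging Theorem 4 over $\mathcal T$ proves Theorem 1(3).

**Revealing a sphere.** Condition on the graph, the weights, and all labels at distance at least $L$ from $i$. The law of the remaining labels is a product of edge factors and non-edge factors. W.h.p., the logarithm of the product of the non-edge factors varies by at most $n^{-1+o(1)}(1+|\sum_j\theta_j\sigma_j|)=o(1)$ as these labels vary. So the conditional mean of $\sigma_i$ is $X_i^L+o(1)$.

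Let $x$ be an estimator with bounded entries. If $j$ is at distance more than $2L$ from $i$, then $x_ix_j(\sigma_j-X^L_j)$ is fixed by this conditioning and the random seed. Expanding the square shows that $\langle x,\sigma-X^L\rangle/n\to0$ in $L^2$.

For a general estimator with $\|x\|^2=n$, the entries larger than $M$ in absolute value contribute at most $n/M$ to $|\langle x,\sigma\rangle|$. Cauchy–Schwarz and (7) now give, for each $L$,
$$\mathrm{Cor}(x)\le\mathbb E(X^L)^2+o(1),\qquad \mathrm{Ov}(x)\le\mathbb E|X^L|+o(1).\tag8$$
This proves Theorem 1(1).

**Large degree.** Suppose the subtrees of the root yield posterior means $X_j$ with $\tilde{\mathbb E}X_j^2=p_0$. Then $\operatorname{artanh}X_o=\sum_j\operatorname{artanh}(\lambda X_j)$. Given $\sigma_o=1$ and root weight $\theta$, this is a compound Poisson sum with jumps $O(\lambda)$. Its mean and variance are $a\theta p_0+O(\lambda)$. By the central limit theorem, uniformly in $p_0$ and $\theta$ as $c\to\infty$,
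$$\mathbb E[X_o^2\mid\theta]=\psi(a\theta p_0)+o(1),\qquad \mathbb E\big[|X_o|\,\big|\,\theta\big]=\operatorname{erf}\sqrt{a\theta p_0/2}+o(1).\tag9$$
Iterating (9) from $p_0=1$ and letting $L\to\infty$ in (8) gives the upper bounds of Theorem 2(2). This applies both in regime (G) and in the iterated limit.

### C The eigenvector at large degree

**A linear statistic.** Put $g_i=1/(1+a\theta_iq)$. By (2) and (3),
$$\mathbb E[\theta g]=1-q,\qquad \kappa:=a\mathbb E[\theta^2g^2]<a\mathbb E[\theta^2g]=1.$$
Define $u^0_{i\to j}=q\sigma_i$ and
$$u^{L+1}_{i\to j}=\lambda g_i\sum_{k\sim i,\,k\ne j}u^L_{k\to i},\qquad \bar u^{L+1}_i=\lambda g_i\sum_{k\sim i}u^L_{k\to i}.$$
On $\mathcal T$, let $u^L$ be the message from a node with label $\sigma$ to its parent. The moment formulas for compound Poisson sums give, exactly and for every $c$,
$$\tilde{\mathbb E}[\sigma u^L]=q,\qquad \tilde{\mathbb E}(u^{L+1})^2=\tilde{\mathbb E}\varphi(a\theta q)^2+\kappa\,\tilde{\mathbb E}(u^L)^2,$$
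$$\tilde{\mathbb E}(u^{L+2}-u^{L+1})^2=\kappa\,\tilde{\mathbb E}(u^{L+1}-u^L)^2 .$$
Since $a\theta qg^2=\varphi(a\theta q)-\varphi(a\theta q)^2$, the second moments converge to $q$. Hence $\mathbb E[\sigma_o\bar u_o^L\mid\theta]=\varphi(a\theta q)$, and $\mathbb E[(\bar u^L_o)^2\mid\theta]$ tends to the same value.

The statistic $\bar u_o^L$ is linear in the labels at depth $L$. So the optimality of $Y^L$ gives, for every $c$,
$$\lim_L\mathbb E[(Y^L)^2\mid\theta]\ge\varphi(a\theta q),\qquad\text{and in particular } m\ge m_\infty>0.\tag{10}$$

By induction on $L$, the fourth moments of the messages stay bounded as $c\to\infty$. Lyapunov's condition therefore holds for the sum defining $\bar u_o^L$. As $c\to\infty$ and then $L\to\infty$, the triple $(\theta_o,\sigma_o,\bar u_o^L)$ converges to (4), together with its second moments.

**It is almost a null vector.** For $L\ge2$ the definitions give
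$$\lambda\sum_{k\sim i}\bar u^L_k=\frac{\bar u_i^{L+1}}{g_i}+\Big(\lambda^2\sum_{k\sim i}g_k\Big)\bar u_i^{L-1}-\lambda^3g_i\sum_{k\sim i}g_ku^{L-2}_{k\to i}.$$
At the root of $\mathcal T$, the last term is $O(\lambda^3c)=O(\lambda)$ in $L^2$. Also $\lambda^2d_o\to a\theta$ and $\lambda^2\sum_kg_k\to a\theta(1-q)$ in $L^4$, where $d_o$ is the degree. So, up to $o(1)$ in $L^2$,
$$\lambda^2(H_\zeta\bar u^L)_o=(1+a\theta q)(\bar u_o^L-\bar u_o^{L+1})+a\theta(1-q)(\bar u_o^L-\bar u_o^{L-1}).$$
By (7), in regime (G),
$$\|\lambda^2H_\zeta\bar u^L\|^2/n\le O(\kappa^L)+o(1).\tag{11}$$

**The spectral gap.** We use the sharp matrix concentration theorem of [19, Section 2.3.2], combined with Lehner's formula [20], in the following form.

*Let $M$ be a symmetric $n\times n$ matrix with deterministic diagonal and independent entries above it. Suppose the entries of $M^\circ=M-\mathbb EM$ have variances $O(1/n)$ and are uniformly $o(\log^{-2}n)$. Then for any deterministic positive definite $\Gamma$, w.h.p.,*
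$$\lambda_{\max}(M)\le\lambda_{\max}\big(\Gamma^{-1}+\mathbb EM+\mathbb E[M^\circ\Gamma M^\circ]\big)+o(1).$$

Condition on the weights and labels. Take $M=\lambda(A-\mathbb EA)-I_n-a\operatorname{diag}(\theta_i)$, which satisfies the hypotheses because $c\gg\log^4n$. Take $\Gamma=\operatorname{diag}(1/(1+a\theta_iq'))$ with $q'=q/2$. The matrix on the right is then diagonal, with entries
$$a\theta_i\big(q'-\mathbb E[\theta\varphi(a\theta q')]\big)+o(1).$$
Since $0<q'<q$, they are bounded above by a negative constant.

Now $\max_i|d_i/c-\theta_i|\to0$, and $\mathbb EA$ has rank at most two up to an error $O(c/n)$. So $\lambda^2H_\zeta$ equals $-M$ plus a matrix of rank at most two, up to $o(1)$ in norm. Its third smallest eigenvalue is therefore bounded below by a positive constant. Its smallest eigenvalue tends to $-\infty$, since the constant vector has Rayleigh quotient $-(1+o(1))\lambda c$.

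By (11), the component of $\bar u^L$ orthogonal to $x_\zeta^{(2)}$ has squared norm at most $(O(\kappa^L)+o(1))n$. Letting $L\to\infty$ proves the convergence to (4) and the limit of $\mathrm{Cor}$. The last coordinate of (4) has no atom at zero, so the limit of $\mathrm{Ov}$ follows. This proves Theorem 2(1).

### D The zero mode at bounded degree

Let $\mathsf H=H_\zeta/(\zeta^2-1)$. We first work conditionally on $\mathcal T$, where $\mathbb E\sigma_i\sigma_j=\lambda^{\mathrm{dist}(i,j)}$. The variables $\xi_i=(\mathsf H\sigma)_i$ satisfy
$$\mathbb E[\xi_i\sigma_j]=1_{i=j},\qquad\text{and hence}\qquad \mathbb E[\xi_i\xi_j]=\mathsf H_{ij}.$$
For $j\neq i$ this is the identity $\zeta^2-1+d_i-\zeta\big(\zeta+(d_i-1)\lambda\big)=0$. For $j=i$ it is $\zeta^2-1+d_i-\zeta\lambda d_i=\zeta^2-1$.

**Decomposition of the labels.** Let $\mathcal S_L$ be the closed span of the labels at depth at least $L$. The space $\mathcal S=\bigcap_L\mathcal S_L$ does not depend on the root. In this section $Y_i$ is the projection of $\sigma_i$ on $\mathcal S$. Each $\xi_i$ is orthogonal to $\mathcal S$, so $\mathsf HY=0$.

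By the Markov property, $Y^L$ is the projection of $\sigma_o$ on $\mathcal S_L$. Hence $Y^L\to Y_o$. Counting dimensions in the span of the labels of depth at most $L$ shows that $\sigma_o-Y^L$ is a combination of the $\xi_i$ of depth less than $L$. Thus $\sigma_i-Y_i$ belongs to the closed span $\Xi$ of the $\xi_j$, for every $i$.

**The spectral measure.** The matrix $\mathsf H$ is a covariance, so it is nonnegative. Let $\hat H$ be its Friedrichs extension on $\ell^2(\mathcal T)$. For finitely supported $f$, the formula $V(\hat H^{1/2}f)=\sum_if(i)\xi_i$ defines an isometry.

Pairing with $\sigma_i$ gives $|f(i)|\le\|\hat H^{1/2}f\|$, and this extends to the form domain. So $\hat H$ is injective, and $V$ extends to a unitary map from $\ell^2(\mathcal T)$ onto $\Xi$.

The vector $k_i=V^{-1}(\sigma_i-Y_i)$ satisfies $\langle k_i,\hat H^{1/2}f\rangle=f(i)$. Thus $k_i=\hat H^{-1/2}1_i$, and $\sum_j\mathsf H_{ij}k_j=\hat Hk_i$. For non-real $w$, the variables
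$$F_i=-Y_i/w+V(\hat H-w)^{-1}k_i$$
therefore solve $(\mathsf H-w)F=\sigma$. Their conditional second moments are at most $|\mathrm{Im}\,w|^{-2}$. Averaging over $\mathcal T$,
$$\mathbb E[\sigma_oF_o]=-\frac mw+\int\frac{\mu_+(dt)}{t-w}.$$
Here $\mu_+$ is the mean spectral measure of $k_o$. It is carried by $(0,\infty)$, since $\hat H$ is nonnegative and injective.

**Return to the graph.** Put $\Lambda=(1+d_o)^2+\sum_{j\sim o}d_j$. For any function $F'$ of the rooted labelled tree, Cauchy–Schwarz and unimodularity give
$$\mathbb E|(\mathsf HF')_o|^2\le C\,\mathbb E[\Lambda|F'_o|^2],$$
with $C$ depending only on $\zeta$. The function $F$ lies in $L^2(\Lambda\,d\mathbb P)$, where bounded local functions are dense.

Evaluate a local approximant $F'$ on the graph. By (7), $\|(\mathsf H-w)F'-\sigma\|^2/n$ is asymptotically as small as we wish. The resolvent has norm at most $|\mathrm{Im}\,w|^{-1}$, so $\langle\sigma,(\mathsf H-w)^{-1}\sigma\rangle/n\to\mathbb E[\sigma_oF_o]$. The spectral measure of $\sigma/\sqrt n$ thus converges to $m\delta_0+\mu_+$. In particular,
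$$\|z_\varepsilon\|^2/n\le m+\Delta_\varepsilon+o(1),\qquad \Delta_\varepsilon:=\mu_+\big((0,\varepsilon/(\zeta^2-1)]\big)\xrightarrow[\varepsilon\to0]{}0 .$$

Let $y^L=(Y^L_i)_{i\le n}$. By dominated convergence, $Y^L\to Y_o$ in $L^2(\Lambda\,d\mathbb P)$. As $n\to\infty$ and then $L\to\infty$, it follows that $\|\mathsf Hy^L\|^2/n\to0$, and so $\|y^L-P_\varepsilon y^L\|^2/n\to0$. In the same limit, $\|y^L\|^2/n$ and $\langle y^L,\sigma\rangle/n$ tend to $m$. Hence
$$\|z_\varepsilon-y^L\|^2=\|z_\varepsilon\|^2-2\langle\sigma,P_\varepsilon y^L\rangle+\|y^L\|^2$$
is asymptotically at most $\Delta_\varepsilon n$. By the triangle inequality and (7), for each fixed $L$,
$$\|z_\varepsilon-y^L\|/\sqrt n\le\sqrt{\Delta_\varepsilon}+\|Y^L-Y_o\|_{L^2}+o(1).\tag{12}$$
This proves the first assertion of Theorem 1(2).

**The iterated limit.** As $c\to\infty$, the law of large numbers in (5) gives $C_o=a\theta\,\tilde{\mathbb E}m_j+o(1)$. So $\mathbb E(Y^L)^2\to m_\infty$ as $c\to\infty$ and then $L\to\infty$. In this limit, Pythagoras' theorem and (10) give
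$$\mathbb E(Y^L-Y_o)^2=\mathbb E(Y^L)^2-m\to0,$$
$$\mathbb E(Y^L-\bar u_o^L)^2=\mathbb E(\sigma_o-\bar u_o^L)^2-\mathbb E(\sigma_o-Y^L)^2\to0.$$
By (12), $z_\varepsilon$ has the limit law (4) and the accuracies stated in Theorem 2.

### E Polynomial-time estimators

The estimators above use distant labels. We replace these by noisy labels obtained from a few withheld edges. Fix $\delta\in(0,1)$ such that $a'=(1-\delta)a$ satisfies $a'\Phi>1$. Let $G'$ keep each edge independently with probability $1-\delta$, and let $\mathcal T'\subset\mathcal T$ be the corresponding tree.

**Lemma 3.** *In either regime, one can compute marks in $\{0,\pm1\}$ in polynomial time such that, up to a global sign, (7) holds for the marked graph $G'$ with the following limit. The nodes of $\mathcal T'$ are marked independently. The mark of $i$ is nonzero with a probability $\pi_i$ depending only on $\theta_i$, and then has mean $\beta\sigma_i$. The number $\beta$ is known, and $\beta$ and the $\pi_i$ are bounded away from zero as $n\to\infty$.*

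*Proof.* Put each withheld edge in a graph $G''$ with probability $1/2$. Otherwise orient it at random and call it an arc. Given weights and labels, $G'$, $G''$ and the arcs are independent, up to a modification of $n^{o(1)}$ withheld edges that does not affect (7).

We first build a bounded vector $\tau$ such that $b=\frac1n\sum_i\theta_i\sigma_i\tau_i$ is w.h.p. bounded away from zero. In regime (G), take the signs of the second eigenvector for $G'$ and use Theorem 2(1).

In regime (S), [3, Theorem 2.2] states that thresholding the second non-backtracking eigenvector of $G'$ gives $\tau^0\in\{\pm1\}^n$ with $|\langle\tau^0,\sigma\rangle|\ge b_0n$ w.h.p., for some $b_0>0$. By the Weierstrass theorem there is a finitely supported $f$ with
$$\big|\theta\,\mathbb Ef(\mathrm{Poisson}(\delta c\theta/2))-1\big|\le b_0/2\quad\text{on }[\theta_-,\theta_+].$$
Put $\tau_i=\tau_i^0f(d_i'')$, where $d''_i$ is the degree in $G''$. Chebyshev's inequality gives $|b|\ge b_0/3$ w.h.p.

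Let $b_1=\frac1n\sum_i\theta_i\tau_i$, and condition on everything except the arcs. The head $j$ of an arc leaving $i$ satisfies $\mathbb E\tau_j=b_1+\lambda b\sigma_i+O(n^{-1/3})$. The averages of $\tau_j$ and $\tau_i\tau_j$ over all arcs estimate $b_1$ and $b_1^2+\lambda b^2$ within $O(n^{-1/3})$. This gives estimates $\hat b_1$ and $\hat b$ of $b_1$ and $|b|$, with errors $O(n^{-1/4})$.

Let $k$ be the least odd integer that is at least $\delta c\theta_-/8$. A node with fewer than $k$ outgoing arcs gets the mark $0$. Any other node $i$ chooses $k$ of its arcs at random. For each it draws a sign with mean $\beta_0(\tau_j-\hat b_1)/\hat b$, where $\beta_0>0$ is a small constant. Its mark is the majority of these signs.

Up to polynomially small errors, the signs are independent with mean $\operatorname{sign}(b)\beta_0\lambda\sigma_i$, and the out-degrees are independent $\mathrm{Poisson}(\delta c\theta_i/4)$ variables. The choice of $k$ bounds $\pi_i$ from below. Since $k\lambda^2$ is bounded below, so is $\beta$. $\square$

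**Computing the zero mode.** Work in regime (S), and write $Y^L=\sum_j\alpha_j\sigma_j$, summed over depth $L$. The conditional variance of $Y^L$ given the earlier labels is $(1-\lambda^2)\sum_j\alpha_j^2$. Its mean is at most $\mathbb E(Y^L-Y^{L-1})^2$, which tends to zero.

Suppose that, given the first $L$ levels, the variables $\tilde\sigma_j$ are independent with means $\sigma_j$ and uniformly bounded second moments. Then
$$\mathbb E\Big(\sum_j\alpha_j\tilde\sigma_j-Y^L\Big)^2\xrightarrow[L\to\infty]{}0.\tag{13}$$

Apply this first on $\mathcal T'$, with $\tilde\sigma_j$ equal to the mark divided by $\beta\pi_j$. Let $\hat Y^L$ be the best linear estimator from the marks at depth $L$, given the tree and the set of marked nodes. It is computed by (5) and does not use the weights. Its risk is at most that of $\sum_j\alpha_j\tilde\sigma_j$. Since $\sigma_o-Y^L(\mathcal T')$ is orthogonal to these marks, Pythagoras' theorem and (13) give $\hat Y^L\to Y_o(\mathcal T')$ in $L^2$.

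It remains to let $\delta\to0$. The variable $Y_o(\mathcal T')$ belongs to the space $\mathcal S$ of $\mathcal T$, so
$$\mathbb E\big(Y_o(\mathcal T)-Y_o(\mathcal T')\big)^2=m-\mathbb EY_o(\mathcal T')^2 .$$
Apply (13) on $\mathcal T$. This time take for $\tilde\sigma_j$ the limiting linear estimator in the thinned subtree of $j$, rescaled by a function of $\theta_j$ to have conditional mean $\sigma_j$. By (10), its second moment is bounded uniformly for small $\delta$.

For fixed $L$, with probability tending to one as $\delta\to0$, no edge of the first $L$ levels is withheld. On this event $\sum_j\alpha_j\tilde\sigma_j$ lies in the space on which $Y_o(\mathcal T')$ is the projection of $\sigma_o$. Letting $\delta\to0$ and then $L\to\infty$ gives $\mathbb EY_o(\mathcal T')^2\to m$.

So for small $\delta$ and large $L$, the estimator $\hat x=(\hat Y_i^L)_i$ approximates $\pm z_\varepsilon$, by (7) and (12). This completes the proof of Theorem 1.

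**Reaching the optimum at large degree.** At each node of $G'$, run BP from the marks at a fixed depth. In regime (G), the marks start the recursion (9), with $a'$ in place of $a$, from a value $p_0$ bounded away from zero.

In the iterated limit, $\beta$ may depend on $c$. We then first use a number of levels depending on $c$. By the convergence of $\hat Y^L$ and (10), these levels give $p_0\ge q(a')/2$, where $q(a')$ is the solution of (2) for $a'$.

In both cases, a large fixed number of further levels brings (9) arbitrarily close to its positive fixed point. Letting $\delta\to0$ gives the accuracies $I_\infty$ and $\Omega(p)$. This completes the proof of Theorem 2. $\square$
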